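# Near-Optimal Query Complexity Bounds for Exact Feasibility in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for constrained Markov decision processes (CMDPs) with a generative model avoid violations by tightening the constraint. Their guarantee fails with some probability $\delta>0$, and it excludes equality constraints, which cannot be tightened. We remove both limitations by letting the agent query the simulator when it draws a policy from its mixture. Our algorithm satisfies convex constraints, including equalities, *exactly and for every realization of its training data*. With high probability over that data, it is also $\epsilon$-optimal and makes $\tilde O\big(\frac{1}{(1-\gamma)^4\zeta^2\epsilon}\big)$ expected queries per episode, where $\zeta$ generalizes the Slater constant. This cost is linear in $1/\epsilon$ and polylogarithmic in the numbers of states, actions and constraints. We prove a matching lower bound that holds for a single constraint and any amount of training data. Hence, making a learned policy exactly feasible is cheaper than checking it to the accuracy that tightening requires.

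## 1 Introduction

A CMDP [1] asks for a policy that maximizes one expected return while other expected returns meet given requirements. Some requirements are inequalities, such as an energy budget. Others are equalities, such as equal expected service for two groups of users. We study both kinds when the transition probabilities are unknown and a generative model is available.

Vaswani, Yang and Szepesvári [2] determined the sample complexity for one inequality constraint. With $S$ states, $A$ actions and discount factor $\gamma$, it is $\tilde\Theta\big(\frac{SA}{(1-\gamma)^3\epsilon^2}\big)$ if a violation of $\epsilon$ is tolerated. Under *strict feasibility*, which tolerates none, it is $\tilde\Theta\big(\frac{SA}{(1-\gamma)^5\zeta^2\epsilon^2}\big)$. Later work treats several inequalities [3], average rewards [4], online access [5] and factored models [6]. These guarantees hold with probability below one, and after an unlucky training run every episode may be infeasible. For general convex constraints, the known guarantees allow a small violation [7].

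The output in [2] is a mixture. One component is drawn at the start of each episode, and the constraint holds on average over that draw. This suggests letting the draw consult the simulator, as online planners do [8]. We ask: *can such a mixture be exactly feasible with no failure probability, and how many queries per episode does that take?*

For one inequality, the agent could retrain before every episode, with enough tightening to absorb a small $\delta$. This pays the full strict feasibility cost each time. Even checking a stored policy to the required accuracy takes on the order of $\frac{1}{(1-\gamma)^5\zeta^2\epsilon^2}$ queries. Neither approach handles equalities. To our knowledge the question has not been studied, and we make the following contributions.

**Generic correction algorithm:** Section 3 turns an approximate CMDP solver into an exactly feasible planner. Feasibility holds even if the stored solution is arbitrarily wrong.

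**Upper-bound under exact feasibility:** Section 4 shows that $\tilde O\big(\frac{1}{(1-\gamma)^4\zeta^2\epsilon}\big)$ expected queries per episode suffice. This is an $\epsilon(1-\gamma)$ fraction of the cost of checking. For a fixed number of constraints, training costs the same as in [2], up to logarithms.

**Lower-bounds under exact feasibility:** Section 6 matches both costs up to logarithms, for a fixed number of constraints. For an equality, the per-episode cost is unavoidable even if training may fail with probability close to one. We also show that a lower bound on $\zeta$ must be known, whereas under strict feasibility it can be estimated [2].

**Overview of techniques:** Each component of our mixture cancels the error of the previous one. This requires an error estimate that is unbiased, always small, and usually zero. We build it from truncated averages at many scales, subsampling the fine scales and amplifying the coarse ones with a Bernoulli factory [9, 10].

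Several ingredients are borrowed. Telescoping over scales and stopping at a random level come from multilevel Monte Carlo [11, 12], and successive correction is the iteration behind the open mapping theorem. The closest work in spirit is that of Dughmi et al. [13], who use Bernoulli factories to make incentive compatibility exact. Niazadeh et al. [14] sample a vertex of a *known* polytope with an exactly prescribed mean. Our polytope, the set of achievable values, is unknown.

## 2 Problem Formulation

A CMDP has transitions $\mathcal P$, initial distribution $\rho$, rewards $r(s,a)\in[0,1]$, constraint rewards $c(s,a)\in[0,1]^K$ and a closed convex set $\mathcal C\subseteq\mathbb R^K$. Only $\mathcal P$ is unknown, and a query $(s,a)$ returns an independent sample from $\mathcal P(\cdot|s,a)$. Policies may be randomized and history-dependent. With $V_r^\pi(\rho)$ and $V_c^\pi(\rho)$ denoting expected discounted returns, the problem is

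$$\max_\pi V_r^\pi(\rho)\quad\text{s.t.}\quad V_c^\pi(\rho)\in\mathcal C .$$

We write $V_r^*(\rho)$ for its value, $H=1/(1-\gamma)$, and $\|\cdot\|$ for the maximum norm.

The CMDP has **radius** $\zeta\in(0,H]$ if, for every $\|y\|\le\zeta$, some policy satisfies $V_c^\pi(\rho)-y\in\mathcal C$. This is a quantitative form of Robinson's constraint qualification [15]. For $\mathcal C=[b,\infty)$, it says that the Slater constant is at least $\zeta$. For a single equality $\mathcal C=\{b\}$, it says that $b-\zeta$ and $b+\zeta$ are attainable. The planner is given $\zeta$.

A **planner** has two phases, each of which halts almost surely. The *offline* phase runs once and produces a record $\mathcal D$ of its coins and query answers. The *online* phase runs before each episode. It reads $\mathcal D$, uses fresh coins and queries, and returns the policy for that episode. Given $\mathcal D$, each episode therefore follows a mixture policy $\bar\pi_{\mathcal D}$. We call this mixture $\epsilon$-optimal if $V_r^{\bar\pi_{\mathcal D}}(\rho)\ge V_r^*(\rho)-\epsilon$.

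**Exact feasibility:** We require $V_c^{\bar\pi_{\mathcal D}}(\rho)\in\mathcal C$ with probability one over $\mathcal D$.

It is convenient to normalize. Let $v^\pi=V_c^\pi(\rho)/H$, $v_r^\pi=V_r^\pi(\rho)/H$, $v_r^*=V_r^*(\rho)/H$, $C=\mathcal C/H$, $\bar\epsilon=\epsilon/H$ and $\bar\zeta=\zeta/H$.

A **rollout** of $\pi$ draws $T$ with $\Pr[T=t]=(1-\gamma)\gamma^t$, simulates $T$ transitions starting from $\rho$, and returns $c(s_T,a_T)$. It has mean $v^\pi$ and uses at most $H$ queries in expectation.

## 3 Methodology

A *proposal* for a shift $y$ is a pair $(\pi,u)$ with $u\in[0,1]^K$ and $u-y\in C$. The vector $u$ is a prediction of $v^\pi$. An *advisor* assigns a proposal to every shift with $\|y\|\le\bar\zeta$. It is *$\alpha$-good* if all its proposals satisfy $\|v^\pi-u\|\le\alpha$ and its proposal for $y=0$ satisfies $v_r^\pi\ge v_r^*-\alpha$.

Advisors can be learned by a standard argument with a net over multipliers, as in [2, 3] (proof in Appendix A).

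**Lemma 1.** For $\alpha,\delta\in(0,1)$, one can construct an advisor that is $\alpha$-good with probability at least $1-\delta$, using a fixed number of queries that is
$$O\Big(\frac{SAH}{\alpha^2}\Big[K\log\frac2\alpha+\log\frac{SAH}{\delta}\Big]\Big).$$

The algorithm stores one accurate advisor. If that advisor fails a test, it falls back on a *coarse* advisor built from fresh queries. It also uses three routines from Section 5, each of which samples a random vector $X$ with mean $x$:

- $\mathsf{Test}(X)$ accepts or rejects. We denote its acceptance probability by $a$.
- $\mathsf{Estimate}(X)$ has mean $a\,x$.
- $\mathsf{Estimate}^0(X)$ has mean $x$, provided $x$ is small.

**Algorithm 1: Exactly feasible planner**

*Offline.* Construct and store an advisor, using Lemma 1 with parameters $(\alpha,\delta)$.

*Online.*
1. Set $y\leftarrow0$.
2. Toss a fair coin until it shows heads. After each tail, set $y\leftarrow-2\,\mathsf{Error}(y)$.
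3. Return the policy of $\mathsf{Propose}(y)$.

In both subroutines, $(\pi,u)$ is the stored proposal for $y$, and $X$ is a rollout of $\pi$ minus $u$.

- $\mathsf{Propose}(y)$: Run $\mathsf{Test}(X)$. If it accepts, return $(\pi,u)$. Otherwise construct a coarse advisor and return its proposal for $y$.
- $\mathsf{Error}(y)$: Compute $D=\mathsf{Estimate}(X)$, then run $\mathsf{Test}(X)$. If it accepts, return $D$. Otherwise return $D+\mathsf{Estimate}^0(X')$. Each sample of $X'$ constructs a new coarse advisor, takes its proposal $(\pi',u')$ for $y$, and returns a rollout of $\pi'$ minus $u'$.

The policy played after $k+1$ tails has half the weight of the policy played after $k$ tails. It therefore aims at twice the earlier error, with the opposite sign. The following theorem (proof in Appendix A) shows that the cancellation is exact.

**Theorem 2 (Guarantee for the correction loop).** Suppose that, for every $\|y\|\le\bar\zeta$, both subroutines halt almost surely and
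$$\|\mathsf{Error}(y)\|\le\bar\zeta/2,\qquad \mathbb E[\mathsf{Error}(y)]=\mathbb E_{(\pi,u)\sim\mathsf{Propose}(y)}[v^\pi-u].\tag{1}$$
Then the mixture $\bar\pi$ produced by the online phase satisfies $v^{\bar\pi}\in C$.

## 4 Upper-bound under Exact Feasibility

Let $J$ be the least positive integer with $2^J\ge16(J+1)/(\bar\epsilon\bar\zeta)$, and set
$$\sigma=\frac{\bar\zeta}{4(J+1)},\qquad m=\max\{j:2^{1-j}>\sigma\},\qquad\alpha=2^{-J-3}.$$
Coarse advisors use Lemma 1 with both parameters equal to $2^{-m-2}$. Each costs $N_1=\tilde O(KSAH/\bar\zeta^2)$ queries. Finally, set
$$\beta=\frac{4^{-J}}{JN_1},\qquad L=\Big\lceil128\ln\frac{2K4^J}{\beta}\Big\rceil .$$
For $\bar\epsilon,\bar\zeta\le1$, these choices give
$$2^{-J}\le\frac{\bar\epsilon}{32},\qquad\frac{2^{-J}}{\sigma}\le\frac{\bar\epsilon}4,\qquad2^J\le\frac{32J}{\bar\epsilon\bar\zeta},\qquad1\le m<J,\qquad\beta\le\frac\sigma2.\tag{2}$$

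**Theorem 3.** Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$. On every CMDP with radius $\zeta$, Algorithm 1 makes $\tilde O\big(\frac{KSA\log(2/\delta)}{(1-\gamma)^5\zeta^2\epsilon^2}\big)$ offline queries and has the following properties.

1. For **every** stored advisor, $V_c^{\bar\pi}(\rho)\in\mathcal C$.
2. With probability at least $1-\delta$ over the offline phase, $\bar\pi$ is $\epsilon$-optimal and the expected number of queries per episode is
$$O\Big(\frac{1}{(1-\gamma)^4\zeta^2\epsilon}\,\log^3\frac{2KSAH}{\bar\epsilon\bar\zeta}\Big).$$
3. If $\delta\le\bar\zeta^2$, the offline bound also holds for the unconditional expected cost of the offline phase and one episode together.

*Proof sketch.* Let $x$ and $x'$ be the means of $X$ and $X'$. Both sides of the identity in (1) equal $ax+(1-a)x'$, so Theorem 2 gives feasibility for any advisor.

For a good advisor, $\mathsf{Error}$ returns zero except with probability $O(\bar\epsilon)$, so the near-optimal proposal for $y=0$ is usually played. The most expensive estimate uses $\tilde O((\bar\epsilon\bar\zeta)^{-2})$ rollouts, but it is computed only with probability $O(\bar\epsilon)$. This gives $\tilde O(H/(\bar\epsilon\bar\zeta^2))$ expected queries. Appendix B has the full proof. ∎

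## 5 Bounding the error estimates

A sample mean can violate the norm bound in (1), and clipping it introduces bias. We now construct an estimator with neither defect. Let $X\in[-1,1]^K$ have mean $x$, and let $n_j=4^jL$. Every draw below uses fresh samples of $X$.

**Truncated averages.** Let $Y_0$ be the average of $L$ samples. For $j\ge1$, let $Z_j$ be the average of four independent copies of $Y_{j-1}$, and set
$$Y_j=Z_j\,\mathbf 1\{\|Z_j\|\le2^{-j}\},\qquad R_j=Z_j-Y_j .$$
A draw of $Y_j$ or $R_j$ takes $n_j$ samples. Since $\mathbb EZ_j=\mathbb EY_{j-1}$, we have
$$x=\mathbb EY_J+\sum_{j=1}^J\mathbb ER_j,\qquad\|Y_J\|\le2^{-J},\qquad\|R_j\|\le2^{1-j}.\tag{3}$$

**The test.** Check $j$ passes if the average of $n_j$ samples has norm at most $2^{-j-2}$. The routine $\mathsf{Test}(X)$ accepts if independent checks $1,\dots,m$ all pass.

**Rescaling.** The next lemma trades the magnitude of a random vector against its probability of being nonzero.

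**Lemma 4.** Let $R$ be a random vector with $\|R\|\le B$ and $p=\Pr[R\ne0]$. Suppose that $0<\lambda\le1$, or that $\lambda>1$ and $\lambda p\le1/2$. Without knowing $p$, one can generate a vector $\mathsf{Rescale}(R,\lambda)$ that has mean $\mathbb ER$, has norm at most $B/\lambda$, and is nonzero with probability $\lambda p$. This takes at most $20\lambda$ draws of $R$ in expectation.

Let $G$ be the indicator that an independent run of $\mathsf{Test}(X)$ accepts. We bring every term of (3) to magnitude at most $\sigma$:
$$\mathsf{Estimate}(X)=\mathsf{Rescale}\Big(GY_J,\frac{2^{-J}}\sigma\Big)+\sum_{j=1}^J\mathsf{Rescale}\Big(GR_j,\frac{2^{1-j}}\sigma\Big).$$
The routine $\mathsf{Estimate}^0$ is the same with $G=1$.

The factor $G$ makes Lemma 4 applicable for every $x$. When $x$ is small, $R_j$ is rarely nonzero, and when $x$ is large, the test rarely accepts.

**Lemma 5.** Let $a=\Pr[G=1]$.

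1. For every $x$, $\mathsf{Estimate}(X)$ has mean $ax$. If $\|x\|\le2^{-m-1}$, then $\mathsf{Estimate}^0(X)$ has mean $x$.
2. In both cases, the output has norm at most $\bar\zeta/4$ and takes $O(2^JL/\sigma)$ samples in expectation. The same sample bound holds for $\mathsf{Test}(X)$.
3. If $\|x\|\le\alpha$, then $a\ge1-J\beta$ and $\Pr[\mathsf{Estimate}(X)\ne0]\le\bar\epsilon/3$.

Both lemmas are proved in Appendix C.

## 6 Lower-bounds under Exact Feasibility

Suppose the stored policy lies on the constraint boundary. A near-optimal planner can then leave it with probability only $O(\bar\epsilon)$. If the policy's constraint value were lower by a large multiple of $\bar\epsilon\bar\zeta$, feasibility would force that probability to be several times larger. Such a change requires KL divergence of order $\bar\epsilon$, while each query supplies $O((\bar\epsilon\bar\zeta)^2/H)$.

Call a record *$q$-successful* on a CMDP if its mixture is feasible and $\epsilon$-optimal, and its online phase makes at most $q$ expected queries. We prove the following theorem in Appendix D.

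**Theorem 6.** Let $\gamma\ge3/4$ and $\epsilon,\zeta\le H/64$. All CMDPs below have one constraint and radius $\zeta$.

1. *(Inequality.)* There are two five-state CMDPs such that, if a planner is exactly feasible on both and its record is $q$-successful on the first with positive probability, then
$$q=\Omega\Big(\frac1{(1-\gamma)^4\zeta^2\epsilon}\Big).$$
2. *(Equality.)* There is a family of five-state CMDPs such that the same bound holds for any planner whose record is $q$-successful with positive probability on each member.
3. *(Total cost.)* Let $S=2^{d+1}$ with $d\ge1$, and suppose $A\ge2$, $SA\ge256$ and $\gamma^d\ge1/2$. Suppose a planner's mixture is feasible and $\epsilon$-optimal with probability at least $2/3$ on every such CMDP with an inequality constraint. Then, in the worst case, its offline phase and one episode together take $\Omega\big(\frac{SA}{(1-\gamma)^5\zeta^2\epsilon^2}\big)$ expected queries.

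Parts 1 and 2 place no limit on the size of the record, which may include all earlier episodes. Part 2 also rules out meeting an equality with offline queries alone. Part 3 adapts the lower bound of [2] to planners that query online.

Algorithm 1 is given $\zeta$, and its number of queries is unbounded. Neither feature can be removed in general (proof in Appendix E).

**Proposition 7.** Let $\gamma\ge3/4$.

1. No planner is exactly feasible on all CMDPs with one inequality and a positive Slater constant.
2. No planner with a deterministic bound on its online queries is exactly feasible on all CMDPs with one equality and radius $H/32$.

## 7 Discussion

We showed that zero violation needs neither a failure probability nor room to tighten the constraint. Its price is $\tilde\Theta\big(\frac1{(1-\gamma)^4\zeta^2\epsilon}\big)$ expected queries per episode. The upper bound uses the tabular structure only through Lemma 1, so other learners of advisors can be substituted.

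As in [2], the guarantee concerns the mixture, and individual components may be infeasible. We also assume that the simulator available at deployment is exact. Our offline phase has query cost linear in $K$ and running time exponential in $K$, and we do not claim that either dependence is necessary. The logarithmic gap in the per-episode cost remains open.

# Supplementary material

**Organization of the Appendix.** Appendix A treats the advisor and the correction loop. Appendix B proves the upper bound, C the estimator lemmas, D the lower bounds, and E Proposition 7.

## A Proofs for the correction algorithm

**Proof of Lemma 1.** We use two consequences of [16, Theorem 1 and Lemma 1]. Fix a reward in $[0,1]$ and $\tau,\delta'\in(0,1)$. Take $c_0H\tau^{-2}\log\frac{2SAH}{\tau\delta'}$ samples per state-action pair, where $c_0$ is an absolute constant. Then each of the following holds with probability at least $1-\delta'$:

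- Planning in the empirical MDP with slightly perturbed rewards returns a $\tau H$-optimal policy.
- The empirical value of a fixed deterministic stationary policy is within $\tau H$ of its true value.

Let $\tau=\alpha/5$ and $w^\pi=(v_r^\pi,v^\pi)\in[0,1]^{K+1}$. Let $\Theta$ be a $\tau$-net, in the $\ell_1$ norm, of the $\ell_1$ unit ball, with $|\Theta|\le(3/\tau)^{K+1}$.

Using one dataset, plan for the reward $(1+\langle\theta,(r,c)\rangle)/2$ for each $\theta\in\Theta$, and call the resulting policy $\pi_\theta$. Using a second, independent dataset, estimate $w^{\pi_\theta}$ by $\hat w_\theta$. By a union bound, the stated number of queries ensures, with probability at least $1-\delta$, that for all $\theta\in\Theta$,
$$\langle\theta,w^{\pi_\theta}\rangle\ge\max_\pi\langle\theta,w^\pi\rangle-\tau,\qquad\|\hat w_\theta-w^{\pi_\theta}\|\le\tau.\tag{4}$$

Given $y$, the advisor maximizes $\hat w_r$ over $(\hat w_r,\hat w_c)\in\operatorname{conv}\{\hat w_\theta\}$ and $u\in[0,1]^K\cap(C+y)$, subject to $\|\hat w_c-u\|\le4\tau$. It returns $u$ and the corresponding mixture of the $\pi_\theta$. If this program is infeasible, it returns any policy and any $u\in[0,1]^K\cap(C+y)$. That set is nonempty by the radius assumption, so the output is always a proposal.

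Assume (4). If $\|\theta\|_1\le1$ and $\theta'$ is its nearest net point, then $\langle\theta,w^\pi\rangle\le\langle\theta,w^{\pi_{\theta'}}\rangle+3\tau$ for every $\pi$. By separation, every $w^\pi$ is within $3\tau$ of $\operatorname{conv}\{w^{\pi_\theta}\}$, and hence within $4\tau$ of $\operatorname{conv}\{\hat w_\theta\}$.

Applying this to a policy with $v^\pi-y\in C$ shows that the program is feasible. Its output then has error at most $5\tau$. Applying it to an optimal policy at $y=0$ shows that the returned mixture has reward at least $v_r^*-5\tau$. ∎

**Proof of Theorem 2.** Define $y_0=0$ and $y_{k+1}=-2\,\mathsf{Error}(y_k)$ for all $k\ge0$. By (1), $\|y_k\|\le\bar\zeta$ always. The number of tails $N$ is independent of this sequence, and $\Pr[N=k]=2^{-k-1}$.

Let $(\pi,u)=\mathsf{Propose}(y_N)$. By (1),
$$\mathbb E[v^\pi-(u-y_N)\mid N=k]=\mathbb Ey_k+\mathbb E[\mathsf{Error}(y_k)]=\mathbb Ey_k-\tfrac12\mathbb Ey_{k+1}.$$
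Since $v^{\bar\pi}=\mathbb Ev^\pi$, summing over $k$ gives
$$v^{\bar\pi}-\mathbb E[u-y_N]=\sum_{k\ge0}\big(2^{-k-1}\mathbb Ey_k-2^{-k-2}\mathbb Ey_{k+1}\big)=\tfrac12y_0=0 .$$
The bounded vector $u-y_N$ always lies in the closed convex set $C$, so its mean does too. ∎

## B Proof of Theorem 3

Whether a routine takes another sample depends only on earlier samples and independent coins. By Wald's identity, its expected cost is therefore the expected number of samples times the expected cost of one sample. We use this fact here and in Appendix C.

**Feasibility.** Fix any advisor and any $\|y\|\le\bar\zeta$. Let $x=\mathbb EX$ and $x'=\mathbb EX'$. A coarse proposal has error at most $2^{-m-2}$ except with probability $2^{-m-2}$, and its error never exceeds $1$. Hence $\|x'\|\le2^{-m-1}$. This bound is deterministic, because $x'$ averages over the coarse advisor's data.

Lemma 5 therefore applies to both estimators. It gives $\|\mathsf{Error}(y)\|\le\bar\zeta/2$ and $\mathbb E[\mathsf{Error}(y)]=ax+(1-a)x'$. The routine $\mathsf{Propose}(y)$ uses the stored proposal with probability $a$ and a fresh coarse proposal otherwise, so its expected error is the same. Both routines halt almost surely, and Theorem 2 proves part 1.

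**Reward.** By Lemma 1 and (2), the offline phase has the stated cost, and its advisor is $\alpha$-good with probability at least $1-\delta$. Fix such an advisor. By Lemma 5, for every $y$ the test rejects with probability at most $J\beta$, and
$$\Pr[\mathsf{Error}(y)\ne0]\le\bar\epsilon/3+J\beta .$$
The algorithm returns the stored policy for $y=0$ unless its last call to $\mathsf{Error}$ was nonzero or the test in $\mathsf{Propose}$ rejects. Since normalized rewards lie in $[0,1]$,
$$v_r^*-v_r^{\bar\pi}\le\alpha+\bar\epsilon/3+2J\beta\le\bar\epsilon/3+3\cdot2^{-J}\le\bar\epsilon .$$

**Queries.** The online phase calls $\mathsf{Propose}$ once, and calls $\mathsf{Error}$ once in expectation. Let $Q=2^JL/\sigma$, which is $O(J^2L/(\bar\epsilon\bar\zeta^2))$ by (2). In expectation, a sample of $X$ costs at most $H$ queries and a sample of $X'$ at most $N_1+H$. Each call thus has expected cost
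$$O\big(QH+(1-a)\,Q\,(N_1+H)\big).$$
For a good advisor, $1-a\le J\beta\le1/N_1$, so this is $O(QH)$. Both $J$ and $L$ are $O\big(\log\frac{2KSAH}{\bar\epsilon\bar\zeta}\big)$, and $H/(\bar\epsilon\bar\zeta^2)=H^4/(\epsilon\zeta^2)$. This proves part 2.

For an arbitrary advisor, the cost is $\tilde O(KSAH/(\bar\epsilon\bar\zeta^4))$. Multiplying by $\delta\le\bar\zeta^2$ gives a quantity within the offline bound, which proves part 3. ∎

## C Estimator proofs

**Proof of Lemma 4.** If $\lambda\le1$, draw $R$ and return $R/\lambda$ with probability $\lambda$. Otherwise return $0$ without drawing.

For $\lambda>1$, we use Huber's theorem [10]. Given $\lambda>1$, $\eta\in(0,1)$ and a coin of unknown bias $p\le(1-\eta)/\lambda$, one can generate an exact Bernoulli$(\lambda p)$ variable with at most $9.5\lambda/\eta$ expected flips.

Apply this with $\eta=1/2$ to the coin $\mathbf 1\{R\ne0\}$. If the result is $0$, return $0$. Otherwise draw fresh copies of $R$ until one is nonzero, and return that copy divided by $\lambda$. For $p>0$, the mean is
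$$\lambda p\cdot\mathbb E[R\mid R\ne0]/\lambda=\mathbb ER,$$
and the expected number of draws is at most $19\lambda+\lambda p\cdot(1/p)=20\lambda$. For $p=0$, the output is always $0$ and the second stage never runs. ∎

**Proof of Lemma 5.** By Hoeffding's inequality, an average of $n$ samples is farther than $t$ from $x$ with probability at most $2Ke^{-nt^2/2}$. Recall that $2K4^Je^{-L/128}\le\beta$. We first establish three bounds for $1\le j\le J$.

*(i) If $\|x\|\le2^{-j-1}$, then $\Pr[R_j\ne0]\le\beta$.* The samples defining $R_j$ form $4^{j-i}$ blocks of size $n_i$ at each level $1\le i\le j$. Suppose that, at every level $i$, each block has a raw average of norm at most $2^{-i}$. By induction on the level, no truncation occurs, so $R_j=0$. There are at most $4^J$ blocks, and each violates its bound with probability at most $2Ke^{-L/8}$.

*(ii) If $\|x\|>2^{-j-1}$, check $j$ passes with probability at most $\beta$.* Use $t=2^{-j-2}$.

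*(iii) If $\|x\|\le2^{-j-3}$, check $j$ fails with probability at most $\beta$.* Use $t=2^{-j-3}$.

**Means and norms.** The rescaling factor exceeds $1$ only for the terms $GR_j$ with $j\le m$, and it never exceeds $1/\sigma$. For these terms, (i) and (ii) give $\Pr[GR_j\ne0]\le\beta\le\sigma/2$ for every $x$. For $\mathsf{Estimate}^0$, bound (i) and the assumption $\|x\|\le2^{-m-1}$ give the same conclusion.

Hence Lemma 4 applies to every term. The means follow from (3) and the independence of $G$. Each of the $J+1$ terms has norm at most $\sigma$, so their sum has norm at most $\bar\zeta/4$.

**Cost.** The test uses at most $2\cdot4^mL$ samples. This is $O(2^JL/\sigma)$, because $m<J$ and $2^m<2/\sigma$.

To draw $GR_j$ for $j\le m$, first draw $R_j$ and run check $j$. Run the remaining checks only if $R_j\ne0$ and check $j$ passed, since otherwise the product is already known to be zero. By (i) and (ii), the remaining checks run with probability at most $\beta$. The expected cost of the draw is thus at most $2n_j+2\beta4^mL\le4n_j$.

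For $j>m$, a draw of $GR_j$ costs at most $n_j+2n_m\le2n_j$, and likewise a draw of $GY_J$ costs at most $2n_J$. By Lemma 4, the total expected cost is
$$O\Big(\sum_{j=1}^J\frac{2^{-j}}{\sigma}\,4^jL\Big)=O(2^JL/\sigma).$$
The same bound holds for $\mathsf{Estimate}^0$, whose draws omit the checks.

**Accurate proposals.** If $\|x\|\le\alpha$, then (iii) gives $a\ge1-J\beta$. By (i), Lemma 4 and (2),
$$\Pr[\mathsf{Estimate}(X)\ne0]\le\frac{2^{-J}}\sigma+\frac{2\beta}\sigma\le\frac{\bar\epsilon}4+\frac{\bar\epsilon}{64}\le\frac{\bar\epsilon}3.\qquad∎$$

## D Proof of Theorem 6

**Gadget.** We use the self-loop construction of [17, 2]. A gadget state has $r=c=1$. With probability $p$ it moves to an absorbing sink with $r=1$ and $c=0$, and otherwise it stays in place. Its normalized constraint value is
$$g=\frac{1-\gamma}{1-\gamma+\gamma p},\qquad\text{so that}\qquad p=p_0\,\frac{1-g}{g},\quad p_0=\frac{1-\gamma}\gamma\le\frac13 .$$
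For $g,g'\in[3/8,5/8]$, we have $p,p'\in[3p_0/5,\,5/9]$ and $|p-p'|\le\frac{64}9p_0|g-g'|$. Since $p_0\le4/(3H)$, the KL divergence of one query is at most
$$\frac{(p-p')^2}{p'(1-p')}\le\frac{256\,(g-g')^2}{H}.$$

Consider two CMDPs that differ in one gadget parameter. Let $\mu,\mu'$ be the output laws of a procedure on them, and let $n$ be its expected number of queries to that parameter in the first CMDP. The chain rule for the stopped transcript and data processing (see [18]) give
$$\sum_o\big(\sqrt{\mu(o)}-\sqrt{\mu'(o)}\big)^2\le\mathrm{KL}(\mu\|\mu')\le\frac{256\,n\,(g-g')^2}H.\tag{5}$$

**Hard instance for parts 1 and 2.** Let $\epsilon'=\bar\epsilon/\gamma$ and $\zeta'=\bar\zeta/\gamma$. In $M_x$, the initial state has $r=c=0$ and three actions. Action $0$ leads to a gadget with $g=1/2-x$. Actions $+$ and $-$ lead to absorbing states with $r=0$ and $c=1/2\pm\zeta'$. If the first action has law $\mu$, then
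$$v_r=\gamma\mu(0),\qquad v=\gamma\big(\tfrac12-x\mu(0)+\zeta'\mu(+)-\zeta'\mu(-)\big).$$
The instance has radius $\zeta$ for both $C=[\gamma/2,\infty)$ and $C=\{\gamma/2\}$.

**Part 1.** Take $C=[\gamma/2,\infty)$, and compare $M_0$ with $M_x$ for $x=8\epsilon'\zeta'$. Their transitions have the same supports, so their laws of the record have the same null sets. Some record is therefore $q$-successful on $M_0$ and feasible on $M_x$.

Fix this record, and let $\mu,\mu'$ be the laws of the first action on $M_0$ and $M_x$. Action $0$ is feasible on $M_0$, so $\epsilon$-optimality gives $1-\mu(0)\le\epsilon'$. Feasibility on $M_x$ gives
$$1-\mu'(0)\ge\frac{x}{x+\zeta'}\ge4\epsilon' .$$
Apply (5) to the indicator of action $0$. This yields $\epsilon'\le256\,q\,(8\epsilon'\zeta')^2/H$, and so
$$q\ge\frac{H}{2^{14}\epsilon'\zeta'^2}=\Omega\Big(\frac{H^4}{\epsilon\zeta^2}\Big).$$

**Part 2.** Take $C=\{\gamma/2\}$ and the family $M_x$ with $x\in[0,\epsilon'\zeta']$. For each $x$, there is a finite sequence of offline answers that forms a $q$-successful record together with each member of a positive-probability set of offline coins.

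There are only countably many answer sequences, so uncountably many $x$ share one. Their coin sets cannot be pairwise disjoint. Thus a single record is $q$-successful on $M_x$ and $M_{x'}$ for some $x\ne x'$. Let $\mu,\mu'$ be the corresponding laws of the first action.

Mixing action $0$ with weight $x/(x+\zeta')\le\epsilon'$ on action $+$ is feasible on $M_x$, and similarly for $x'$. Hence $\epsilon$-optimality gives $\mu(0),\mu'(0)\ge1-2\epsilon'$.

Define $f(0)=-x$ and $f(\pm)=\pm\zeta'$. Feasibility on the two instances gives
$$\mathbb E_\mu f=0,\qquad\mathbb E_{\mu'}f=\mu'(0)(x'-x).$$
Under either law, $\mathbb Ef^2\le3\epsilon'\zeta'^2$. By Cauchy–Schwarz and (5),
$$\begin{aligned}\tfrac12(x-x')^2\le(\mathbb E_\mu f-\mathbb E_{\mu'}f)^2&\le2\big(\mathbb E_\mu f^2+\mathbb E_{\mu'}f^2\big)\sum_o\big(\sqrt{\mu(o)}-\sqrt{\mu'(o)}\big)^2\\&\le12\,\epsilon'\zeta'^2\cdot\frac{256\,q\,(x-x')^2}H .\end{aligned}$$
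Cancelling $(x-x')^2$ gives $q\ge H/(6144\,\epsilon'\zeta'^2)$.

**Part 3.** Let $\kappa=\gamma^d$, and now set $\epsilon'=\bar\epsilon/\kappa$ and $\zeta'=\bar\zeta/\kappa$. The initial state is the root of a deterministic binary tree of depth $d$, whose internal states have $r=c=0$. One leaf is absorbing, with $r=0$ and $c=1/2+\zeta'$. The other leaves are gadget states that share one sink and have a separate parameter for each action.

There are $n\ge SA/4\ge64$ such state-action pairs, which we index by $i$. Take $C=[\kappa/2,\infty)$. In the null instance, every pair has $g_i=1/2-\zeta'$. Alternative $i$ raises $g_i$ by $16\epsilon'\zeta'$. All these instances have radius $\zeta$.

Run the offline phase, one online phase, and one rollout of the returned policy. Let $E_i$ be the event that $i$ is the last gadget pair played in the rollout. Given the record, write $\Pr[E_i\mid\mathcal D]=\kappa w_i$ and $W=\sum_iw_i$.

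Each play of $i$ is the last with probability $(1-\gamma)/g_i$, so the normalized occupancy of $i$ is $\kappa w_ig_i$. Also, $W$ is the probability that the policy selects a gadget leaf. Therefore
$$v_r=\kappa W,\qquad v=\kappa\Big(\sum_iw_ig_i+(1-W)\big(\tfrac12+\zeta'\big)\Big).$$

In alternative $i$, feasibility is equivalent to $W\le1/2+8\epsilon'w_i$. The choice $W=w_i=1/2+4\epsilon'$ is feasible. A feasible $\epsilon$-optimal mixture thus has $W\ge1/2+3\epsilon'$, and so $w_i\ge3/8$. Averaging over the record gives $\Pr[E_i]\ge\frac23\cdot\frac38\kappa\ge\frac18$.

The events $E_i$ are disjoint, so in the null instance at least $n/2$ of them have probability at most $2/n\le1/32$. For each of these, the left side of (5), applied to the indicator of $E_i$, is at least $1/32$.

Let $T$ be the planner's expected number of queries in the null instance. The rollout adds at most $H$ more. Summing (5) over these pairs gives
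$$(T+H)\,\frac{256\,(16\epsilon'\zeta')^2}H\ge\frac n{64},\qquad\text{so}\qquad T+H\ge\frac{nH}{2^{22}\epsilon'^2\zeta'^2}.$$
The right side is at least $16H$, because $n\ge64$ and $\epsilon',\zeta'\le1/32$. Hence $T=\Omega(SAH^5/(\epsilon^2\zeta^2))$. ∎

## E Proof of Proposition 7

Both arguments use the fact that a finite transcript has polynomial probability in the unknown parameters, as in the necessary conditions of [9].

**Part 1.** The initial state has $r=c=0$ and chooses between two gadgets with parameters $(g_1,g_2)$. Take $C=[\gamma/2,\infty)$. An exactly feasible planner remains feasible after averaging over its record.

On $(5/8,3/8)$, the planner must choose the first gadget with positive probability. It therefore does so after some fixed finite transcript of queries and answers. The probability of that event is a positive constant times a monomial in $p_1,1-p_1,p_2,1-p_2$. It is thus at least some $\eta>0$ throughout $[3/8,5/8]^2$.

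Now take the instance $(3/8,\,1/2+t)$ with $0<t<\eta/8$. Its Slater constant is positive, but the planner's constraint value is at most $\gamma(1/2+t-\eta/8)<\gamma/2$.

**Part 2.** The initial state has $r=c=0$ and chooses between a gadget with $g\in[3/8,7/16]$ and an absorbing state with $c=5/8$. Take $C=\{\gamma/2\}$. The normalized radius is at least $\gamma/16\ge1/32$. Feasibility forces the planner to choose the gadget with probability
$$\frac{1/8}{5/8-g}=\frac{1-\gamma+\gamma p}{5\gamma p-3(1-\gamma)}.$$

The laws of the record have the same null sets for all these instances. A single record is therefore feasible for every $p$ in a countably infinite set. Given that record, a bounded number of online queries makes the probability of choosing the gadget a polynomial in $p$. The displayed rational function is nonconstant and has a finite limit at infinity, so it cannot agree with a polynomial at infinitely many points. ∎
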